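\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\by}{\bm{y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aff}{Aff}
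\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Mismatched Symmetric Matrix Estimation at Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistician observes an $n\times n$ symmetric signal of rank $r$ in Gaussian noise and computes a posterior mean with a wrong rank $k$, wrong signal powers and a wrong signal-to-noise ratio (SNR). Niu et al.\ found the limiting mean-square error (MSE) for spherical signals when $r$ and $k$ stay bounded. We remove this restriction. For all $1\le r,k\le n$ we give one deterministic formula for the MSE, with error $O(kn^{-1/12}\sqrt{\ln n})$. When the assumed powers are equal, the formula is explicit up to two scalar equations. We also show that the bounded-rank formula holds with error $O(k((r+k+n^\tau)/n)^{1/3})$ for every $\tau>0$, and that the exponent $1/3$ is optimal. The proofs combine a finite-size estimate for the gradient of a spherical integral with a uniform estimate on the eigenvalues of the observation.
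\end{abstract}

\section{Introduction}
Recovering a symmetric matrix from a noisy copy is a basic model for principal component analysis and community detection. A Bayesian method needs the rank of the signal, its powers and the SNR. These are seldom known, and the rank need not be small compared with the dimension $n$.

The Bayes-optimal setting, where all parameters are known, is well understood at bounded rank \cite{LM}. For rotationally invariant signals of rank proportional to $n$, the optimal estimator shrinks the eigenvalues of the observation by an explicit function, and its error is known \cite{BABP,MKMZ,PBM}.

In the mismatched setting, the MSE of rank-one estimation was computed in \cite{PM} for Gaussian noise and in \cite{BHMS} for rotationally invariant noise. General rank-one priors and channels are studied in \cite{GKKZ}. Niu, Liu, Fu, Fan, Deng and Huang \cite{Niu} allowed the assumed rank $k$ to differ from the true rank $r$. For $r,k=O(1)$, they expressed the limiting MSE through an effective rank, an inference rank and an overfitting rank. They listed convergence rates, non-asymptotic behavior and high-rank inference as future directions.

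The partition function of this problem is a spherical integral. Its leading asymptotics are known at bounded rank \cite{GH}, at sublinear rank \cite{HK} and at proportional rank \cite{Mat,GZ}. In the last case the limit is the value of a hydrodynamic boundary-value problem. Its derivatives, which encode the posterior mean, were characterized in \cite{BGH}. That problem has few explicit solutions, and a convergent numerical scheme was given recently in \cite{MM}, with estimation beyond the Bayes-optimal setting as a prospective application. These are limit theorems, each for one scaling of the rank. Here we estimate the MSE itself, at finite $n$ and for all ranks at once. Our contributions are the following.
\begin{itemize}
\item We give a deterministic formula for the mismatched MSE whose error is $o(k)$, at a polynomial rate, uniformly over $1\le r,k\le n$ and over bounded powers (Theorem~\ref{thm:main}).
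\item We solve the variational problem in this formula when the assumed powers are equal and the true powers are arbitrary (Theorem~\ref{thm:equal}).
\item We determine how far the formula of \cite{Niu} extends, with an error bound of optimal exponent (Theorem~\ref{thm:low}).
\end{itemize}

\noindent\textit{Notation.}
We write $\mu_{\rm SC}$ for the semicircle law on $[-2,2]$, $\boxplus$ for free convolution, and $H_\rho(z)=\int(z-x)^{-1}\dd\rho(x)$. Divided differences are $\varphi[x,y]=(\varphi(x)-\varphi(y))/(x-y)$, with $\varphi[x,x]=\varphi'(x)$. For probability measures $P,P'$ let
\[
\Aff(P,P')=\int\sqrt{\mathrm dP\,\mathrm dP'},\qquad K(P,P')=1-\Aff(P,P')^2 .
\]
The affinity $\Aff$ is multiplicative over products and weakly upper semicontinuous. It does not decrease when one Markov kernel is applied to both arguments (data processing). The Hellinger distance $(2-2\Aff)^{1/2}$ is a metric, and its square is at most the Kullback--Leibler divergence. The affinity of two random variables is that of their laws.

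\section{Problem Set-up}
We use the spherical model of \cite{Niu}. The observation is
\[
\bY=\sqrt{\frac{\lambda_*}{n}}\sum_{i=1}^r\alpha_i\bm s_i\bm s_i^\top+\bm W .
\]
Here $(\bm s_1,\dots,\bm s_r)$ is uniform among orthogonal families of vectors of norm $\sqrt n$. The noise $\bm W$ is an independent matrix from the Gaussian orthogonal ensemble (GOE), with variance $1$ off the diagonal and $2$ on it.

The statistician assumes rank $k$, powers $\beta_1,\dots,\beta_k$ and SNR $\lambda$. Let $P_0$ be the uniform law on orthogonal families $\bm X=(\bm x_1,\dots,\bm x_k)$ of norm $\sqrt n$. The mismatched posterior and estimator are
\[
P_{\rm mis}(\mathrm d\bm X\mid\bY)\propto\exp\Big(-\frac14\Big\|\sqrt{\frac\lambda n}\sum_{l=1}^k\beta_l\bm x_l\bm x_l^\top-\bY\Big\|_F^2\Big)P_0(\mathrm d\bm X),\qquad
M_{\rm mis}(\bY)=\int\sum_{l=1}^k\beta_l\bm x_l\bm x_l^\top\,P_{\rm mis}(\mathrm d\bm X\mid\bY).
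\]
We study
\[
\MSE_n=\frac1{n^2}\EE\Big\|\sum_{i=1}^r\alpha_i\bm s_i\bm s_i^\top-M_{\rm mis}(\bY)\Big\|_F^2 .
\]
Put $a_i=\sqrt{\lambda_*}\alpha_i$ and $b_l=\sqrt\lambda\beta_l$, and pad both sequences with zeros to length $n$. Their empirical measures are $\mu=\frac1n\sum_i\delta_{a_i}$ and $\nu=\frac1n\sum_l\delta_{b_l}$.

\section{Main result}
The ranks and powers may depend on $n$ in any way, subject to one assumption.

\begin{assumption}[Bounded Power]\label{ass}
We have $L\ge a_1\ge\dots\ge a_r>0$ and $L\ge b_1\ge\dots\ge b_k>0$ for a constant $L\ge1$.
\end{assumption}

Unless stated otherwise, the constants $C$ and those in $O(\cdot)$ depend only on $L,\lambda_*,\lambda$. The next two definitions apply to any probability measures $\mu,\nu$ on $[0,L]$.

\begin{definition}[Optimal Shrinkage]
Let $\rho=\mu\boxplus\mu_{\rm SC}$, $V(x)=\operatorname{Re}H_\rho(x+\mathrm i0)$ and $\xi(x)=x-2V(x)$.
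\end{definition}

By \cite{Biane}, $\rho$ has a bounded continuous density and $V$ is continuous. The function $\xi$ is the shrinkage function of \cite{BABP}.

\begin{definition}[Mismatched Shrinkage]\label{def:m}
For a coupling $P(\mathrm dx,\mathrm dz)=\rho(\mathrm dx)P_x(\mathrm dz)$ of $\rho$ and $\nu$, and for $\varphi\in C^2$, let
\[
\cL_P(\varphi)=\int\varphi(x)z\dd P-\frac12\iint\varphi[x,y]\,K(P_x,P_y)\dd\rho(x)\dd\rho(y).
\]
Choose a coupling $P$ that maximizes
\begin{equation}\label{eq:var}
\cL_P(\mathrm{id})=\int xz\dd P-\frac12\iint K(P_x,P_y)\dd\rho(x)\dd\rho(y).
\end{equation}
The \emph{mismatched shrinkage} is the function $m$ such that $\int\varphi m\dd\rho=\cL_P(\varphi)$ for all $\varphi\in C^2$.
\end{definition}

Proposition~\ref{prop} shows that a maximizer exists, that $m$ exists and does not depend on the maximizer, and that $m$ is non-decreasing with values in $[0,L]$. If $K(P_x,P_y)/(x-y)$ is $\rho\otimes\rho$-integrable, the definition reads
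\begin{equation}\label{eq:mpoint}
m(x)=\int z\dd P_x(z)-\int\frac{K(P_x,P_y)}{x-y}\dd\rho(y).
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $n\ge2$ and all $1\le r,k\le n$,
\begin{equation}\label{eq:main}
\big|\MSE_n-n\cM(\mu,\nu)\big|\le Ck\,n^{-1/12}\sqrt{\ln n},
\end{equation}
where
\[
\cM(\mu,\nu)=\underbrace{\frac1{\lambda_*}\Big(1-4\int V^2\dd\rho\Big)}_{\text{Bayes term}}
+\underbrace{\int\Big(\frac{m}{\sqrt\lambda}-\frac{\xi}{\sqrt{\lambda_*}}\Big)^2\dd\rho}_{\text{mismatch term}} .
\]
Moreover, if $\mu\to\mu_\infty$ and $\nu\to\nu_\infty$ weakly as $n\to\infty$, then $\MSE_n/n\to\cM(\mu_\infty,\nu_\infty)$.
\end{theorem}

The parts of this statement have the following meaning.
\begin{itemize}
\item The Bayes term depends only on the true model. At proportional rank it is the known optimal error \cite{MKMZ,PBM}.
\item The mismatch term is the squared distance between the shrinkage that the statistician applies and the optimal one. The assumed rank and powers enter only through the marginal $\nu$ in \eqref{eq:var}.
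\item The inference model changes the MSE by $O(k)$ from the value $\sum_i\alpha_i^2$. The error in \eqref{eq:main} is negligible on that scale, even when $k=1$ and $r=n$. No separation between the powers, and no distance from a phase transition, is required.
\end{itemize}
Theorem~\ref{thm:main} is proved in Section~\ref{sec:analysis}, from estimates established in Appendices~\ref{app:sph} and~\ref{app:spec}.

\subsection{MSE with Equal Assumed Powers}
\begin{theorem}\label{thm:equal}
Let $\nu=\kappa\delta_\theta+(1-\kappa)\delta_0$ with $0<\kappa<1$ and $\theta>0$. There are $u\in\RR$ and $\Delta\ge0$ such that $R(x)=\sqrt{(x-u)^2+\Delta^2}$ satisfies
\begin{equation}\label{eq:gap}
\int\frac{x-u}{R(x)}\dd\rho(x)=2\kappa-1,\qquad\int\frac{\mathrm d\rho(x)}{R(x)}\le\theta\quad\text{with equality if }\Delta>0 .
\end{equation}
For any such pair and $\rho$-almost every $x$,
\[
m(x)=\begin{cases}
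\displaystyle\frac\theta2+\frac12\int\frac{x+y-2u}{(R(x)+R(y))R(y)}\dd\rho(y)&\text{if }\Delta>0,\\[3mm]
\displaystyle\theta\,\mathbf 1_{x>u}-\int_{(x-u)(y-u)<0}\frac{\mathrm d\rho(y)}{x-y}&\text{if }\Delta=0 .
\end{cases}
\]
\end{theorem}

This covers $\beta_1=\dots=\beta_k=\beta$, with $\kappa=k/n$ and $\theta=\sqrt\lambda\beta$. The case $\Delta=0$ requires the density of $\rho$ to vanish at a point with mass exactly $k/n$ above it, so the assumed rank must match a splitting of the spectrum. Equations \eqref{eq:gap} have the form of the gap equations of superconductivity \cite{BCS}. The proof is in Appendix~\ref{app:equal}.

\subsection{Range of the Low-Rank Formula}
Let $\bar a_l=\max(a_l,1)$ and
\begin{equation}\label{eq:LR}
\MSE^{\rm LR}=\sum_{i=1}^r\alpha_i^2+\sum_{l=1}^k\left[\frac{(b_l-1/\bar a_l)_+^2}{\lambda}-\frac{2(\bar a_l-1/\bar a_l)(b_l-1/\bar a_l)_+}{\sqrt{\lambda\lambda_*}}\right].
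\end{equation}
This is the formula in the main theorem of \cite{Niu}. The indices with $a_l>1$ and $a_lb_l>1$ give its inference term. Those with $a_l\le1<b_l$ give its overfitting term, and the other summands vanish.

\begin{theorem}\label{thm:low}
(a) Under Assumption~\ref{ass}, for every $\tau\in(0,1)$ there is $C=C(L,\lambda_*,\lambda,\tau)$ such that, for all $1\le r,k\le n$,
\[
\big|\MSE_n-\MSE^{\rm LR}\big|\le Ck\Big(\frac{r+k+n^\tau}{n}\Big)^{1/3}.
\]
(b) The exponent $1/3$ cannot be increased. Let $\lambda=\lambda_*=1$, $r=k=\lfloor\kappa n\rfloor$, $\alpha_i=1$ and $\beta_l=2$. There is $c_0>0$ such that, for all small $\kappa>0$,
\[
\lim_{n\to\infty}\frac{\MSE^{\rm LR}-\MSE_n}{k}\ge c_0\kappa^{1/3}.
\]
\end{theorem}

For bounded ranks, part (a) gives the theorem of \cite{Niu} with rate $n^{-1/3+o(1)}$. Formula \eqref{eq:LR} has error $o(k)$ whenever $r+k=o(n)$, and by part (b) it can fail at arbitrarily small proportional rank. The proof is in Appendix~\ref{app:low}.

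\section{Analysis}\label{sec:analysis}
We reduce the MSE to two traces of the posterior mean. We then estimate the posterior mean for a fixed spectrum, and finally locate the spectrum of the observation.

\subsection{Mismatched free energy}
Let $\bT=\frac1n\sum_ia_i\bm s_i\bm s_i^\top$, $\bG=\bm W/\sqrt n$ and $\bA=\bY/\sqrt n=\bT+\bG$. Almost surely $\bA$ has simple eigenvalues $\gamma_1>\dots>\gamma_n$, with unit eigenvectors $\bu_i$. Let $\bB=\diag(b_1,\dots,b_n)$ and $\bM=\sqrt\lambda\,M_{\rm mis}(\bY)/n$. Then $\bM$ is the mean of $\bO\bB\bO^\top$ under the Haar measure on the orthogonal group tilted by $\exp(\frac n2\Tr\bA\bO\bB\bO^\top)$. The associated log-partition function is
\[
F(\gamma)=\frac2n\ln\int\exp\Big(\frac n2\Tr\diag(\gamma)\bO\bB\bO^\top\Big)\dd\bO .
\]
Invariance under sign changes of the $\bu_i$ gives $\bM=\sum_im_i\bu_i\bu_i^\top$ with $m_i=\partial_iF(\gamma)$. Since $F$ is convex and symmetric,
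\begin{equation}\label{eq:mono}
L\ge m_1\ge\dots\ge m_n\ge0,\qquad\sum_im_i=\sum_lb_l\le kL .
\end{equation}
The next lemma is the integration by parts behind the generalized I-MMSE formula of \cite{PM,Niu}.

\begin{lemma}\label{lem:stein}
We have
\[
\MSE_n=\sum_i\alpha_i^2-\frac{2\,\EE\Tr\bT\bM}{\sqrt{\lambda\lambda_*}}+\frac{\EE\|\bM\|_F^2}{\lambda},\qquad
\EE\|\bM\|_F^2=\sum_lb_l^2-\EE\Tr\bG\bM .
\]
\end{lemma}
\begin{proof}
The first identity expands the square. For symmetric $\bm Z,\bm Z'$, the covariance of $\Tr\bG\bm Z$ and $\Tr\bG\bm Z'$ is $\frac2n\Tr\bm Z\bm Z'$. Stein's lemma therefore gives $\EE\Tr\bG\bM=\Tr\bB^2-\EE\Tr\bM^2$.
\end{proof}

\subsection{Gradient of sphere integrals with rank $k$}
In this subsection $\gamma_1>\dots>\gamma_n$ are arbitrary points of $J=[-L-4,L+4]$, and norms of functions are suprema over $J$.

For an injection $\iota:\{1,\dots,k\}\to\{1,\dots,n\}$, let $b^\iota\in\RR^n$ have entry $b_l$ at position $\iota(l)$ and zeros elsewhere. We say that particle $l$ occupies site $\iota(l)$. Let $\iota^{ij}$ be $\iota$ followed by the transposition of sites $i$ and $j$. For $h,x\in\RR^n$, with the $x_i$ distinct, define a symmetric operator on functions of $\iota$ by
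\[
\big(\cH(h,x)\Psi\big)(\iota)=\langle h,b^\iota\rangle\Psi(\iota)+\frac1n\sum_{i<j}\frac{h_i-h_j}{x_i-x_j}\big(\Psi(\iota^{ij})-\Psi(\iota)\big).
\]
This is a Gaudin Hamiltonian \cite{Gaudin}. The link between such operators and spherical functions is classical \cite{Matsuo}; see also \cite{Res} for the orthogonal integral.

For non-decreasing $\varphi$, put $h_i=\varphi(\gamma_i)$, $\varphi_{ij}=\varphi[\gamma_i,\gamma_j]$ for $i\neq j$, and $\varphi_{ii}=0$. Let $\Lambda_\varphi$ be the largest eigenvalue of $\cH(h,\gamma)$. The off-diagonal entries are non-negative, so $\Lambda_\varphi$ has a non-negative eigenvector.

\begin{lemma}\label{lem:grad}
Suppose that $|h_i|\le C_0$, $\frac1n\sum_j\varphi_{ij}^2\le C_0$ and $\varphi_{ij}\le C_0\sqrt{n/\ln n}$ for all $i,j$. Then
\[
\Big|\sum_i\varphi(\gamma_i)m_i-\Lambda_\varphi\Big|\le C(L,C_0)\,k\sqrt{\frac{\ln n}{n}} .
\]
\end{lemma}

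Next we approximate $\Lambda_\varphi$ by
\[
\cE_\gamma(\varphi)=\max\Big\{\sum_ih_i\int z\dd w_i(z)-\frac1n\sum_{i<j}\varphi_{ij}K(w_i,w_j)\Big\},
\]
where the maximum is over probability measures $w_1,\dots,w_n$ with $\sum_iw_i=\sum_{l\le n}\delta_{b_l}$.

\begin{lemma}\label{lem:mf}
Let $\varphi$ be non-decreasing.
\begin{enumerate}
\item[(i)] $\Lambda_\varphi\le\cE_\gamma(\varphi)+Ck(\ln n/n)^{1/3}\max_{i,j}\varphi_{ij}$.
\item[(ii)] $\Lambda_\varphi\ge\cE_\gamma(\varphi)-L\sqrt k\max_i|h_i|$.
\item[(iii)] For $0<\eta<1/L$ and $l\le k$, let $v_l$ be the unique solution of $\Gamma(v_l)=b_l$, where $\Gamma(v)=\frac1n\sum_i1/\max(v-\gamma_i,\eta)$. Then
\[
\cE_\gamma(\mathrm{id})-Ck\Big(\eta+\frac kn\Big)\le\sum_{l\le k}\big(b_l\max(\gamma_l,v_l)-1\big)\le\Lambda_{\rm id}+\frac{Ck^2}{n\eta}.
\]
\end{enumerate}
\end{lemma}

For an atomless law $\rho$ with decreasing quantile function $Q$ on $(0,1)$, we measure the distance from $\gamma$ to $\rho$ by
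\[
\zeta_j(\gamma,\rho)=\frac nj\sup\Big\{\int_0^1|\gamma_{\lceil ns\rceil}-Q(s)|f(s)\dd s:\ 0\le f\le1,\ \int_0^1f\le\frac jn\Big\},\qquad1\le j\le n .
\]

\begin{proposition}\label{prop}
Let $\rho$ be an atomless law on $J$ and $\nu$ a law on $[0,L]$.
\begin{enumerate}
\item[(a)] The maximum of \eqref{eq:var} is attained. There is a non-decreasing $m$ with values in $[0,L]$, unique $\rho$-almost everywhere, such that $\int\varphi m\dd\rho=\cL_P(\varphi)$ for every maximizer $P$ and every $\varphi\in C^2$. For non-decreasing $\varphi\in C^2$, also $\int\varphi m\dd\rho=\sup_{P'}\cL_{P'}(\varphi)$ over all couplings $P'$.
\item[(b)] If the empirical measures of $\gamma$ and $b$ converge to $\rho$ and $\nu$ as $n\to\infty$, then $\frac1n\sum_if(\gamma_i,m_i)\to\int f(x,m(x))\dd\rho(x)$ for every continuous $f$.
\item[(c)] If $\nu=\frac1n\sum_l\delta_{b_l}$ and $\zeta=\zeta_k(\gamma,\rho)$, then for every $\varphi\in C^2$,
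\[
\Big|\sum_i\varphi(\gamma_i)m_i-n\int\varphi m\dd\rho\Big|\le Ck\big((n^{-1/4}+\zeta)\|\varphi'\|+\zeta\|\varphi''\|\big).
\]
\end{enumerate}
\end{proposition}
These three statements are proved in Appendix~\ref{app:sph}.

\subsection{Spectrum of the observation}
Let $\rho_t$ be the free convolution of $\mu=\frac1n\sum_i\delta_{a_i}$ with the semicircle law of variance $t$. Let $H_t$ be its Stieltjes transform, $V_t(x)=\operatorname{Re}H_t(x+\mathrm i0)$, and $Q_t$ its decreasing quantile function.

\begin{lemma}\label{lem:free}
For $t>0$ we have $|H_t|\le t^{-1/2}$, and $\partial_tQ_t(s)=V_t(Q_t(s))$ whenever $ns\notin\mathbb Z$. For $t\in[\frac14,4]$ we have $|H_t'(z)|\le C(\operatorname{Im}z)^{-2/3}$, and $V_t(x)$ is $\frac13$-H\"older in $(t,x)$. The constants are absolute.
\end{lemma}

\begin{lemma}\label{lem:loc}
Fix $t\in[\frac14,4]$, and let $\gamma(t)$ be the ordered spectrum of $\bT+\sqrt t\,\bG$. With probability at least $1-n^{-2}$,
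\[
\max_{1\le j\le n}\zeta_j(\gamma(t),\rho_t)\le C\sqrt{\ln n/n}.
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:spec}.

\subsection{Computation of the mismatched MSE}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\int x^2\dd\rho=1+\int a^2\dd\mu$ and, by symmetrization, $\int xV\dd\rho=\frac12$. Hence
\begin{equation}\label{eq:Mexp}
\cM(\mu,\nu)=\frac1{\lambda_*}\int a^2\dd\mu-\frac2{\sqrt{\lambda\lambda_*}}\int\xi m\dd\rho+\frac1\lambda\int m^2\dd\rho .
\end{equation}
Since $n\int m\dd\rho=\sum_lb_l$, both $n\cM$ and $\MSE_n$ equal $\sum_i\alpha_i^2+O(k)$. So we may assume that $n$ is large.

Put $u=n^{-1/4}$, $\zeta=\sqrt{\ln n/n}$ and $\epsilon=n^{-1/12}\sqrt{\ln n}$. Work on the event that $\|\bG\|\le3$ and that the bound of Lemma~\ref{lem:loc} holds at the times $1$ and $(1\pm u)^2$. Its complement has probability $O(n^{-2})$. By \eqref{eq:mono} and Cauchy--Schwarz, the complement contributes $O(k/n)$ to the expectations below.

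\emph{Step 1: eigenvectors.} Let $g_j(t)$ be the sum of the $j$ largest eigenvalues of $\bT+t\bG$. It is convex in $t$, and $g_j'(1)=\sum_{i\le j}\bu_i^\top\bG\bu_i$. At $t=1$ and $t=1\pm u$ it lies within $Cj\zeta$ of $\bar g_j(t)=n\int_0^{j/n}Q_{t^2}(s)\dd s$. By Lemma~\ref{lem:free},
\[
\bar g_j'(t)=2tn\int_0^{j/n}V_{t^2}(Q_{t^2}(s))\dd s,\qquad|\bar g_j'(t)-\bar g_j'(1)|\le Cju^{1/3}\quad\text{for }|t-1|\le u .
\]
Since $g_j'(1)$ lies between the two difference quotients of step $u$, we get $|g_j'(1)-\bar g_j'(1)|\le Cj(\zeta/u+u^{1/3})$.

Let $\varphi(x)=\operatorname{Re}H_1(x+\mathrm iu)$. Lemma~\ref{lem:free} and Cauchy's estimate give
\[
\|\varphi-V\|\le Cu^{1/3},\qquad\|\varphi'\|\le Cu^{-2/3},\qquad\|\varphi''\|\le Cu^{-5/3}.
\]
Thus $\bar g_j'(1)=2\sum_{i\le j}\varphi(\gamma_i)+O(j(u^{1/3}+u^{-2/3}\zeta))$. It follows that
\[
\Big|\sum_{i\le j}\big(\bu_i^\top\bG\bu_i-2\varphi(\gamma_i)\big)\Big|\le Cj\epsilon\qquad\text{for all }j .
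\]
Multiply by $m_j-m_{j+1}\ge0$, with $m_{n+1}=0$, and sum over $j$. By \eqref{eq:mono},
\begin{equation}\label{eq:GM}
\Tr\bG\bM=2\sum_i\varphi(\gamma_i)m_i+O(k\epsilon)=2\sum_iV(\gamma_i)m_i+O(k\epsilon).
\end{equation}

\emph{Step 2: the two traces.} Apply Proposition~\ref{prop}(c) to $\varphi$ and to the identity. Since $u^{-2/3}n^{-1/4}+u^{-5/3}\zeta\le2\epsilon$,
\[
\EE\Tr\bG\bM=2n\int Vm\dd\rho+O(k\epsilon),\qquad\EE\Tr\bA\bM=n\int xm\dd\rho+O(k\epsilon).
\]
Subtracting gives $\EE\Tr\bT\bM=n\int\xi m\dd\rho+O(k\epsilon)$. Lemma~\ref{lem:stein} gives
\begin{equation}\label{eq:norm}
\EE\|\bM\|_F^2=n\Big(\int z^2\dd\nu-2\int Vm\dd\rho\Big)+O(k\epsilon).
\end{equation}

\emph{Step 3: the quadratic term.} Apply \eqref{eq:norm} in dimension $Nn$, with each $a_i$ and $b_l$ repeated $N$ times. This leaves $\mu,\nu,\rho,m$ unchanged. Divide by $Nn$ and let $N\to\infty$. By Lemma~\ref{lem:loc}, Proposition~\ref{prop}(b) and bounded convergence,
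\begin{equation}\label{eq:ident}
\int m^2\dd\rho=\int z^2\dd\nu-2\int Vm\dd\rho .
\end{equation}
Now \eqref{eq:main} follows from Step 2, Lemma~\ref{lem:stein} and \eqref{eq:Mexp}.

Finally, let $\mu\to\mu_\infty$ and $\nu\to\nu_\infty$. Then $\rho\to\rho_\infty=\mu_\infty\boxplus\mu_{\rm SC}$, so the Stieltjes transforms converge off the real axis. The uniform bound on $H_1'$ gives $V\to V_\infty$ uniformly on $J$. By Lemma~\ref{lem:loc}, the empirical measure of $\gamma$ converges to $\rho_\infty$ almost surely. Proposition~\ref{prop}(b) and \eqref{eq:GM} show that $\frac1n\EE\Tr\bT\bM$ and $\frac1n\EE\|\bM\|_F^2$ converge to the last two integrals in \eqref{eq:Mexp}, taken at $(\mu_\infty,\nu_\infty)$.
\end{proof}

\section{Conclusion and further work}
At every pair of ranks, the mismatched MSE for spherical signals is a Bayes term plus the squared distance between two shrinkage functions, up to an error $o(k)$. The three-rank formula of \cite{Niu} is the form this takes when $r+k=o(n)$, and its worst-case error per assumed component scales as the cube root of the rank fraction. We do not expect the exponent $1/12$ in Theorem~\ref{thm:main} to be optimal. The Gaussian prior of \cite{Niu}, under which the fitted norms fluctuate, is not treated here.

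\appendices
\section{Gradient of the sphere integral}\label{app:sph}

\subsection{Proof of Lemma~\ref{lem:grad}}
We use the Dunkl kernel $\cD$ of the symmetric group with multiplicity $\frac12$. It is a smooth function on $\RR^n\times\RR^n$ with the following properties.
\begin{enumerate}
\item[(D1)] With $y^{ij}$ denoting $y$ with entries $i,j$ exchanged \cite{Dunkl},
\[
\partial_{x_i}\cD(x,y)+\frac12\sum_{j\ne i}\frac{\cD(x,y)-\cD(x,y^{ij})}{x_i-x_j}=y_i\cD(x,y).
\]
\item[(D2)] $\cD(x,y)=\int\exp\langle x,z\rangle\dd\sigma_y(z)$ for a probability measure $\sigma_y$ on the convex hull of the permutations of $y$ \cite{Rosler}.
\item[(D3)] The average of $\cD(x,y)$ over permutations of $y$ equals $\int\exp(\Tr\diag(x)\bO\diag(y)\bO^\top)\dd\bO$ \cite{dJ}.
\end{enumerate}
Put $\Psi_x(\iota)=\cD(x,\frac n2b^\iota)>0$. By (D1), the derivative in direction $h$ satisfies
\begin{equation}\label{eq:kz}
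\tfrac2n\,\partial_h\Psi_x=\cH(h,x)\Psi_x .
\end{equation}
Let $x$ have distinct entries bounded by $C$, and use \eqref{eq:kz} in the direction $x$. By (D2),
\[
\frac1n\sum_{i<j}\Big(\frac{\Psi_x(\iota^{ij})}{\Psi_x(\iota)}-1\Big)\le2\|x\|_\infty\|b\|_1\le Cn .
\]
So each ratio is at most $Cn^2$. Any two injections are joined by at most $k$ transpositions. With (D3), this gives
\begin{equation}\label{eq:harnack}
\big|\tfrac2n\ln\Psi_x(\iota)-F(x)\big|\le\chi:=\frac{Ck\ln n}{n}\qquad\text{for every }\iota .
\end{equation}

Let $s_0=\sqrt{\ln n/n}/(2C_0)$. For $|s|\le s_0$, write $\Psi_s=\Psi_{\gamma+sh}$ and $\cH_s=\cH(h,\gamma+sh)$. The entries of $\gamma+sh$ are distinct, and the weights in $\cH_s$ are $\varphi_{ij}/(1+s\varphi_{ij})\ge0$. They differ from $\varphi_{ij}$ by at most $2s_0\varphi_{ij}^2$. Only transpositions that involve an occupied site change $\iota$, so bounding row sums gives $\|\cH_s-\cH_0\|\le Cks_0$.

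By \eqref{eq:kz}, $\frac{\mathrm d}{\mathrm ds}\frac2n\ln\|\Psi_s\|_2$ is a Rayleigh quotient of $\cH_s$, hence at most $\Lambda_\varphi+Cks_0$. Convexity of $F$ and \eqref{eq:harnack} yield
\[
s_0\sum_ih_im_i\le F(\gamma+s_0h)-F(\gamma)\le s_0(\Lambda_\varphi+Cks_0)+2\chi .
\]
For the other direction, let $\Omega\ge0$ be a unit top eigenvector of $\cH_0$. Pairing $(\iota,\iota')$ with $(\iota',\iota)$ and using the arithmetic--geometric mean inequality,
\[
\frac{\mathrm d}{\mathrm ds}\sum_\iota\Omega(\iota)^2\,\tfrac2n\ln\Psi_s(\iota)=\sum_{\iota,\iota'}\cH_s(\iota,\iota')\,\Omega(\iota)^2\frac{\Psi_s(\iota')}{\Psi_s(\iota)}\ge\langle\Omega,\cH_s\Omega\rangle\ge\Lambda_\varphi-Cks_0 .
\]
Hence $s_0\sum_ih_im_i\ge F(\gamma)-F(\gamma-s_0h)\ge s_0(\Lambda_\varphi-Cks_0)-2\chi$. Divide both bounds by $s_0$. \qed

\subsection{Proof of Lemma~\ref{lem:mf}}
\emph{(i)} We use the conditioning argument of \cite{RT,BH}. Let $\iota$ have law $\Omega^2$, with $\Omega$ as above, and let $Z=b^\iota$. Then
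\[
\Lambda_\varphi=\EE\langle h,Z\rangle-\frac1n\sum_{i<j}\varphi_{ij}\big(1-\Aff(\iota,\iota^{ij})\big).
\]
The laws of the $Z_i$ average to $\nu$. So their mean entropy is at most the entropy of $\nu$, which is at most $\frac kn\ln(3n)$. Let $I_1,I_2,\dots$ be independent uniform sites, and let $N\ge1$. By the chain rule for mutual information, there is $t<N$ such that $S=\{I_1,\dots,I_t\}$ satisfies
\[
\EE\sum_{i,j}D_{ij}\le\frac{nk\ln(3n)}N .
\]
Here $w_i$ and $p_{ij}$ are the laws of $Z_i$ and $(Z_i,Z_j)$ given $Z_S$, and $D_{ij}$ is the divergence of $p_{ij}$ from $w_i\otimes w_j$.

The family $(w_i)$ is always admissible in $\cE_\gamma$. Write $K_{ij}=K(w_i,w_j)$ and $f_i=w_i(\{z>0\})$. Then $\sum_if_i=k$ and $K_{ij}\le1-(1-f_i)(1-f_j)\le f_i+f_j$. The Hellinger distance between $w_i\otimes w_j$ and $w_j\otimes w_i$ is $\sqrt{2K_{ij}}$. So the distance between $p_{ij}$ and $p_{ji}$ is at least $\sqrt{2K_{ij}}-2\sqrt{D_{ij}}$. For $i,j\notin S$, data processing through $\iota\mapsto(Z_S,Z_i,Z_j)$ now gives
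\[
1-\Aff(\iota,\iota^{ij})\ge\EE\big[1-\Aff(p_{ij},p_{ji})\mid S\big]\ge\EE\big[K_{ij}-3\sqrt{K_{ij}D_{ij}}\mid S\big].
\]
By Cauchy--Schwarz, $\frac1n\EE\sum_{i,j}\sqrt{K_{ij}D_{ij}}\le Ck\sqrt{\ln n/N}$. The pairs that meet $S$ satisfy $\frac1n\EE\sum_{i\in S}\sum_jK_{ij}\le2Nk/n$, because $f_i=\mathbf 1_{Z_i>0}$ for $i\in S$. Therefore
\[
\Lambda_\varphi\le\cE_\gamma(\varphi)+Ck\big(\sqrt{\ln n/N}+N/n\big)\max_{i,j}\varphi_{ij}.
\]
Take $N=\lceil n^{2/3}(\ln n)^{1/3}\rceil$.

\emph{(ii)} Add $n-k$ particles of value zero, so that $\iota$ becomes a permutation. This does not change $\Lambda_\varphi$: eigenvectors lift, and a non-negative top eigenvector can be averaged over the labels of the added particles. In this form, replacing $b$ by any $b'\in\RR^n$ changes $\Lambda_\varphi$ by at most $\|h\|_\infty\|b-b'\|_1$.

Given admissible $(w_i)$, draw $Z_i\sim w_i$ independently. Let $b'$ be the decreasing rearrangement of $Z$, and choose $\iota$ uniformly among the permutations with $(b')^\iota=Z$. Let $\Omega_{b'}$ be the square root of the law of $\iota$ given $b'$. Data processing gives
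\[
\EE\sum_\iota\Omega_{b'}(\iota)\Omega_{b'}(\iota^{ij})=\Aff\big((b',\iota),(b',\iota^{ij})\big)\ge\Aff(Z,Z^{ij})=1-K(w_i,w_j).
\]
Using $\Omega_{b'}$ as a trial vector, we find that $\EE\Lambda_\varphi(b')$ is at least the objective of $\cE_\gamma(\varphi)$ at $(w_i)$. For $t>0$, the count $\#\{i:Z_i>t\}$ has mean $\#\{l:b_l>t\}$ and variance at most $k$. Integrating its absolute deviation over $t\in(0,L)$ gives $\EE\|b'-b\|_1\le L\sqrt k$.

\emph{(iii)} Given admissible $(w_i)$, put $w_{il}=w_i(\{b_l\})/\#\{l':b_{l'}=b_l\}$ for $i,l\le n$. This matrix is doubly stochastic, and $\Aff(w_i,w_j)=\sum_l\sqrt{w_{il}w_{jl}}$. The two Gram matrices of $(\sqrt{w_{il}})$ have the same Frobenius norm, so
\[
\sum_{i<j}K(w_i,w_j)=\sum_{l<l'}\Big[1-\Big(\sum_i\sqrt{w_{il}w_{il'}}\Big)^2\Big]\ge\sum_{l\le k}\Big[n-k-\Big(\sum_i\sqrt{w_{il}}\Big)^2\Big].
\]
For the inequality, keep the pairs $l\le k<l'$, expand the square, and use $\sum_{l'}\sqrt{w_{il'}w_{jl'}}\le1$. By Cauchy--Schwarz and $\Gamma(v_l)=b_l$,
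\[
\frac1n\Big(\sum_i\sqrt{w_{il}}\Big)^2\le b_l\sum_iw_{il}\max(v_l-\gamma_i,\eta).
\]
Put $f_{il}=b_l(\gamma_i-v_l)_+$ for $l\le k$ and $f_{il}=0$ otherwise. The objective at $(w_i)$ is then at most
\[
\sum_{l\le k}(b_lv_l-1)+\sum_{i,l}w_{il}f_{il}+kL\eta+k^2/n .
\]
Since $v_l$ is non-decreasing in $l$, the difference $f_{il}-f_{i+1,l}$ is non-increasing in $l$. By Birkhoff's theorem and pairwise exchanges, $\sum_{i,l}w_{il}f_{il}\le\sum_lf_{ll}$. This proves the first inequality.

For the second, take the trial vector $\Omega(\iota)=\prod_{l\le k}\psi_l(\iota(l))$. Here $\psi_l$ is the indicator of site $l$ if $\gamma_l\ge v_l$, and $\psi_l(i)=1/\max(v_l-\gamma_i,\eta)$ otherwise. At most $kn$ transpositions change $\iota$. Hence, on the non-empty support of $\Omega$,
\[
\frac{(\cH(\gamma,\gamma)\Omega)(\iota)}{\Omega(\iota)}\ge\sum_{l\le k}\Big[b_l\gamma_{\iota(l)}-1+\frac1n\sum_{j\text{ empty}}\frac{\psi_l(j)}{\psi_l(\iota(l))}\Big].
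\]
If $\gamma_l\ge v_l$, the bracket is $b_l\gamma_l-1$. Otherwise $\frac1n\sum_j\psi_l(j)=b_l$ and $\max\psi_l/\min\psi_l\le C/\eta$, so the bracket is at least $b_lv_l-1-Ck/(n\eta)$. The Rayleigh quotient of $\Omega$ gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop}}
The integral $\iint\Aff(P_x,P_y)^2\dd\rho\dd\rho$ is the affinity between $P\otimes P$ and its image under the exchange of the two $z$-coordinates. So \eqref{eq:var} is upper semicontinuous on the compact set of couplings, and a maximizer exists.

For non-decreasing $\varphi\in C^2$, put $\cE(\varphi)=\sup_P\cL_P(\varphi)$. Replacing $\nu$ by $\nu'$ changes $\cE(\varphi)$ by at most $\|\varphi\|W_1(\nu,\nu')$, where $W_1$ is the Wasserstein distance. Indeed, composing each $P_x$ with an optimal transport kernel does not increase $K$.

Next, if $\nu=\frac1n\sum_l\delta_{b_l}$, we claim that
\begin{equation}\label{eq:disc}
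|\cE_\gamma(\varphi)-n\cE(\varphi)|\le Ck\,\zeta_k(\gamma,\rho)\,(\|\varphi'\|+\|\varphi''\|).
\end{equation}
Through $x=Q(s)$, couplings correspond to kernels $(P_s)_{s\in(0,1)}$ with average $\nu$. Put $f(s)=P_s(\{z>0\})$ and $D(s)=\gamma_{\lceil ns\rceil}-Q(s)$. Then
\[
\int f=\frac kn,\qquad K(P_s,P_{s'})\le f(s)+f(s'),\qquad\int|D|f\le\frac kn\zeta_k,\qquad\int|D|\le\zeta_k .
\]
So replacing $Q(s)$ by $\gamma_{\lceil ns\rceil}$ in the arguments of $\varphi$ changes $n\cL_P(\varphi)$ by at most the right side of \eqref{eq:disc}. After this replacement, let $w_i$ be the average of $P_s$ over the block $\lceil ns\rceil=i$. Forgetting $(s,s')$ and using data processing, the average of $\Aff(P_s,P_{s'})^2$ over blocks $i,j$ is at most $\Aff(w_i,w_j)^2$. The supremum may therefore be restricted to kernels that are constant on blocks, where it equals $\cE_\gamma(\varphi)$. This proves \eqref{eq:disc}.

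\emph{(a) and (b).} Take any sequence as in (b). Then $\frac kn\zeta_k\le\int|D|\to0$. Lemma~\ref{lem:grad}, Lemma~\ref{lem:mf}(i)--(ii) and the two estimates above give
\[
\frac1n\sum_i\varphi(\gamma_i)m_i\to\cE(\varphi)\qquad\text{for all non-decreasing }\varphi\in C^2 .
\]
Extend $\gamma_i\mapsto m_i$ to a non-decreasing function $m^{(n)}:\RR\to[0,L]$. By Helly's theorem, every subsequence has a further subsequence that converges pointwise to a non-decreasing $m$. Along it, $m^{(n)}(x_n)\to m(x)$ whenever $x_n\to x$ and $m$ is continuous at $x$. As $\rho$ has no atoms, the convergence in (b) holds along this subsequence. In particular $\int\varphi m\dd\rho=\cE(\varphi)$ for non-decreasing $\varphi$. This determines $m$ almost everywhere, which proves (b).

Let $P$ maximize \eqref{eq:var} and let $\|\varphi'\|\le1$. Both $\mathrm{id}\pm\varphi$ are non-decreasing on $J$, so $\cL_P(\mathrm{id}\pm\varphi)\le\int(x\pm\varphi)m\dd\rho$. Also $\cL_P(\mathrm{id})=\int xm\dd\rho$. Since $\cL_P$ is linear, $\cL_P(\varphi)=\int\varphi m\dd\rho$. This proves (a).

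\emph{(c)} The left side vanishes for constant $\varphi$. So we may assume that $\varphi(0)=0$, $\|\varphi'\|=1$, and $n$ is large. Lemma~\ref{lem:grad}, Lemma~\ref{lem:mf}(i) and \eqref{eq:disc} give
\[
\sum_i(\gamma_i\pm\varphi(\gamma_i))m_i\le n\int(x\pm\varphi)m\dd\rho+Ck\big(n^{-1/4}+\zeta+\zeta\|\varphi''\|\big).
\]
Moreover $\Lambda_{\rm id}\ge\cE_\gamma(\mathrm{id})-Ckn^{-1/4}$. This follows from Lemma~\ref{lem:mf}(ii) if $k\ge\sqrt n$, and from Lemma~\ref{lem:mf}(iii) with $\eta=n^{-1/4}$ otherwise. Hence $\sum_i\gamma_im_i\ge n\int xm\dd\rho-Ck(n^{-1/4}+\zeta)$. Subtract the two bounds. \qed

\section{Spectrum of the observation}\label{app:spec}
We use these facts from \cite{Biane}. The transform $H_t$ extends continuously to the real axis, and $H_t(z)=H_\mu(\omega)$ with $\omega=z-tH_t(z)$. We have $t\int|\omega-a|^{-2}\dd\mu(a)\le1$. The real points where $\rho_t$ has positive density are exactly the points $x=\omega+tH_\mu(\omega)$ with $\operatorname{Im}\omega>0$ and $t\int|\omega-a|^{-2}\dd\mu(a)=1$. The density there is $\operatorname{Im}\omega/(\pi t)$.

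\subsection{Proof of Lemma~\ref{lem:free}}
Cauchy--Schwarz gives $|H_t|\le t^{-1/2}$. Put $\Theta=\int(\omega-a)^{-2}\dd\mu$. Then $H_t'=-\Theta/(1-t\Theta)$, $\partial_tH_t=-H_tH_t'$ and $|\Theta|\le1/t$. Also
\begin{equation}\label{eq:stab}
\operatorname{Re}(1-t\Theta)\ge2t(\operatorname{Im}\omega)^2\int|\omega-a|^{-4}\dd\mu\ge2t(\operatorname{Im}H_t)^2 .
\end{equation}
So for $t\in[\frac14,4]$, the function $(\operatorname{Im}H_t)^3$ is Lipschitz on the upper half-plane, and $\operatorname{Im}H_t$ is $\frac13$-H\"older. The gradient estimate for harmonic functions gives $|H_t'|+|\partial_tH_t|\le C(\operatorname{Im}z)^{-2/3}$. Comparing $V_t(x)$ and $V_{t'}(x')$ through the height $\operatorname{Im}z=|x-x'|+|t-t'|$ gives the joint H\"older bound.

Differentiating in $z$ and comparing at infinity shows that
\[
\int\ln(z-y)\dd\rho_t(y)=\int\ln(\omega-a)\dd\mu(a)+\frac t2H_t(z)^2 .
\]
The $t$-derivative of this expression is $-H_t^2/2$, and its imaginary part at $z=x+\mathrm i0$ is $\pi\rho_t((x,\infty))$. If the density vanishes at $x$, then $H_t$ and $\omega$ are real and $\omega$ is not an atom of $\mu$. In that case $\rho_t((x,\infty))=\mu((\omega,\infty))\in\frac1n\mathbb Z$.

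Hence the density is positive at $Q_t(s)$ when $ns\notin\mathbb Z$. Near such a point $H_t(x)$ is smooth in $(t,x)$ by \eqref{eq:stab}, and $\partial_t\rho_t((x,\infty))$ equals $V_t(x)$ times the density. The implicit function theorem gives $\partial_tQ_t=V_t(Q_t)$. \qed

\subsection{Proof of Lemma~\ref{lem:loc}}
We apply the monotone comparison of \cite{GLM} to high moments. We may realize $\gamma(t)$ as Dyson Brownian motion started from $(a_i)$. It has distinct coordinates for $t>0$ and satisfies \cite[Sec.~4.3]{AGZ}
\[
\mathrm d\gamma_i=\sqrt{2/n}\dd B_i+\frac1n\sum_{j\ne i}\frac{\mathrm dt}{\gamma_i-\gamma_j},
\]
with independent Brownian motions $B_i$. Let $D(s)=\gamma_{\lceil ns\rceil}(t)-Q_t(s)$, and let $p\ge2$ be even. By It\^o's formula, Lemma~\ref{lem:free} and symmetrization, the drift of $\int_0^1D^p\dd s$ is
\[
\frac{p(p-1)}n\int D^{p-2}\dd s+\frac p2\iint\big(D(s)^{p-1}-D(s')^{p-1}\big)\Big[\frac{\mathbf 1_{i\ne i'}}{\gamma_i-\gamma_{i'}}-\frac1{Q_t(s)-Q_t(s')}\Big]\dd s\dd s',
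\]
where $i=\lceil ns\rceil$ and $i'=\lceil ns'\rceil$. The symmetrization is justified by dominated convergence from $\operatorname{Re}H_t(x+\mathrm i\eta)$, since $\rho_t$ has bounded density and $D^{p-1}$ is a piecewise Lipschitz function of $Q_t$.

If $i\ne i'$, the bracket equals $-(D(s)-D(s'))$ divided by a positive number, so the integrand is non-positive. If $i=i'$, the integrand is
\[
\frac{D(s)^{p-1}-D(s')^{p-1}}{D(s)-D(s')}\le\frac{p-1}2\big(D(s)^{p-2}+D(s')^{p-2}\big).
\]
So the drift is at most $\frac{3p(p-1)}{2n}\int D^{p-2}$. The martingale part has mean zero, and $y_p(t)=\EE\int D^p$ tends to $0$ as $t\downarrow0$. Therefore $y_p(t)\le\frac{3p(p-1)}{2n}\int_0^ty_{p-2}$. By induction, $y_p(t)\le(p-1)!!\,(3t/n)^{p/2}$.

Take $p=2\lceil\ln n\rceil$. Markov's inequality gives $\|D\|_p\le3\sqrt{3pt/n}$ with probability at least $1-n^{-2}$. H\"older's inequality gives $\zeta_j\le(n/j)^{1/p}\|D\|_p\le2\|D\|_p$ for all $j$. \qed

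\section{Equal assumed powers}\label{app:equal}
\begin{proof}[Proof of Theorem~\ref{thm:equal}]
For $\Delta>0$, the first integral in \eqref{eq:gap} decreases strictly from $1$ to $-1$ as $u$ increases. So the first equation has a unique solution $u(\Delta)$, which is continuous in $\Delta$ and bounded as $\Delta\downarrow0$. The second integral is at most $1/\Delta$. Either it equals $\theta$ for some $\Delta>0$, or it stays below $\theta$. In the latter case, a limit point of $u(\Delta)$ solves \eqref{eq:gap} with $\Delta=0$, by dominated convergence and Fatou's lemma.

Describe a coupling by $P_x(\{\theta\})=\frac12(1+\cos\psi(x))$, where $\psi\in[0,\pi]$ and $\int\cos\psi\dd\rho=2\kappa-1$. Then $K(P_x,P_y)=\frac12(1-\cos(\psi(x)-\psi(y)))$. Up to a constant, \eqref{eq:var} equals the left side of
\[
\frac\theta2\int(x-u)\cos\psi\dd\rho+\frac14\Big(\int\sin\psi\dd\rho\Big)^2\le\theta\int\Big[\frac{(x-u)\cos\psi}2+\frac{R\,(1-\cos^2\psi)}4\Big]\dd\rho .
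\]
The inequality uses Cauchy--Schwarz and $\int R^{-1}\dd\rho\le\theta$. The last integrand is largest when $\cos\psi=(x-u)/R$ and $\sin\psi=\Delta/R$. By \eqref{eq:gap}, this choice is admissible and gives equality, so it is a maximizer.

If $\Delta=0$, then $K(P_x,P_y)$ is the indicator that $u$ separates $x$ and $y$. If $\Delta>0$, then
\[
\frac{K(P_x,P_y)}{x-y}=\frac{x-u}{2R(x)R(y)}-\frac{R[x,y]}{2R(y)},\qquad R[x,y]=\frac{x+y-2u}{R(x)+R(y)} .
\]
In both cases $K(P_x,P_y)/|x-y|\le1/R(y)$ is integrable, and \eqref{eq:mpoint} gives the stated formula.
\end{proof}

\section{Range of the low-rank formula}\label{app:low}

\subsection{Proof of Theorem~\ref{thm:low}(a)}
Put $\delta=(r+k+n^\tau)/n$ and $\epsilon=\delta^{1/3}$. Constants may now depend on $\tau$. Both quantities in the statement equal $\sum_i\alpha_i^2+O(k)$, so we may assume that $\delta$ is small. For $x>2$, write $H=H_{\mu_{\rm SC}}$ and
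\[
q(x)=\sqrt{x^2-4}=\frac1{H(x)}-H(x)=-\frac{H(x)}{H'(x)} .
\]
Recall also that $x=H(x)+1/H(x)$.

\emph{Step 1: a good event.} By rigidity \cite{EYY}, with probability $1-O(1/n)$ we have $\|\bG\|\le2+n^{2(\tau-1)/3}$, and the spectral distribution function of $\bG$ is uniformly within $n^{\tau-1}$ of the semicircle one. By interlacing, that of $\bA$ is then within $\delta$. In particular,
\begin{equation}\label{eq:edge}
\gamma_{r+1}\le\|\bG\|\le2+\epsilon^2,\qquad\gamma_{r+k}\ge2-C\epsilon^2 .
\end{equation}
Let $2+2\epsilon^2\le x\le L+4$, $t=x-2$ and $\bR=(x-\bG)^{-1}$. Integration by parts shows that, for $p\le4$,
\begin{equation}\label{eq:lin}
\frac1n\Tr\bR^p\quad\text{and}\quad\frac1n\sum_{j>r}(x-\gamma_j)^{-p}\quad\text{both equal}\quad\int\frac{\mathrm d\mu_{\rm SC}(y)}{(x-y)^p}+O(\delta t^{-p}).
\end{equation}
For $p\ge2$ these quantities are $O(t^{3/2-p})$, since $\delta\le t^{3/2}$.

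Write $\bT=\bU\bm D\bU^\top$, where $\bm D=\diag(a_1,\dots,a_r)$ and $\bU$ is a uniform orthonormal frame independent of $\bG$. For a fixed unit $\by$, the vector $\bU\by$ is a normalized Gaussian vector. By Bernstein's inequality,
\[
\Big|\by^\top\bU^\top\bR^p\bU\by-\frac1n\Tr\bR^p\Big|\le C\Big(\sqrt{\frac\delta n\Tr\bR^{2p}}+\delta\|\bR\|^p\Big)
\]
except with probability $3\exp(-4n\delta)$. Take a union bound over a $\frac14$-net of at most $9^r$ vectors $\by$, and over a grid of mesh $n^{-4}$ in $x$. With probability $1-O(1/n)$, for all $x$ in the range,
\begin{equation}\label{eq:iso}
\|\bU^\top\bR\bU-H(x)\|\le C\sqrt\delta\,t^{-1/4},\qquad\|\bU^\top\bR^2\bU+H'(x)\|\le C\sqrt\delta\,t^{-5/4}.
\end{equation}
We work on these events. Their complement contributes $O(kn^{-1/2})$ to the expected traces.

The quantity $-H'(x)$ has order $t^{-1/2}$. Fix $x_0=2+C_1\epsilon^2$ with $C_1\ge2$ so large that the second error in \eqref{eq:iso} is at most $|H'(x)|/2$ for $x\ge x_0$. Put
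\[
\varphi(x)=q(\max(x,x_0))-q(x_0),\qquad h_i=\varphi(\gamma_i),\qquad g_i=H(\max(\gamma_i,x_0)).
\]

\emph{Step 2: eigenvalues and eigenvectors.} We make the resolvent argument of \cite{BGN} quantitative. For $x\ge x_0$ and $l\le r$, Sylvester's law of inertia shows that $\gamma_l-x$ has the sign of $\sigma_l-1$, where $\sigma_l$ is the $l$-th largest eigenvalue of $\bm D^{1/2}\bU^\top\bR\bU\bm D^{1/2}$. By \eqref{eq:iso}, $\sigma_l=a_l(H(x)+O(\epsilon))$.

If $\gamma_l>x_0$, taking $x=\gamma_l$ gives $1\ge g_l=1/a_l+O(\epsilon)$. Otherwise, taking $x=x_0$ gives $a_l\le1+O(\epsilon)$, while $g_l=1-O(\epsilon)$. The last two estimates also hold for $l>r$. With \eqref{eq:edge}, we obtain for all $l\le k$
\begin{equation}\label{eq:bbp}
g_l=1/\bar a_l+O(\epsilon),\qquad\gamma_l=\bar a_l+1/\bar a_l+O(\epsilon),\qquad h_l=\bar a_l-1/\bar a_l+O(\epsilon).
\end{equation}

Let $o_i=\bu_i^\top\bT\bu_i\ge0$, $\by=\bm D\bU^\top\bu_i$ and $x=\max(\gamma_i,x_0)$. The eigenvalue equation gives
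\[
\bu_i=\bR\bU\by+(x-\gamma_i)\bR\bu_i,\qquad o_i=\by^\top\bU^\top\bR\bU\by+(x-\gamma_i)\bu_i^\top\bR\bU\by .
\]
If $\gamma_i>x_0$, then $\|\bR\bU\by\|=1$, and \eqref{eq:iso} gives $o_i=q(\gamma_i)(1+O(\sqrt\delta\,t^{-3/4}))=h_i+O(\epsilon)$.

Let $i_0\le r+1$ be the first index with $\gamma_{i_0}\le x_0$. For $i=i_0$, \eqref{eq:edge} gives $x-\gamma_i=O(\epsilon^2)$. Hence $\|\bR\bU\by\|\le C$, then $\|\by\|^2\le C\epsilon$, and so $o_{i_0}\le C\epsilon$.

To handle $i>i_0$, note that $\EE[o_i\mid\bA]$ is the coefficient $m_i$ of the correctly specified posterior. By \eqref{eq:mono} it is non-increasing in $i$. Since $i_0$ and the $m_i$ are functions of $\bA$, we get $\EE\sum_{i\ge i_0}m_io_i\le kL\,\EE o_{i_0}\le Ck\epsilon$. (Off the good event, set $o_{i_0}=0$ if $i_0$ does not exist.) Therefore
\begin{equation}\label{eq:TM}
\EE\Tr\bT\bM=\EE\sum_ih_im_i+O(k\epsilon).
\end{equation}

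\emph{Step 3: the trace against the signal.} We have $\varphi_{ij}\le C/\epsilon$, and $\varphi_{ij}=0$ unless $\min(i,j)<i_0$. For $i<i_0$ and $j>r$, we have $\varphi_{ij}=h_i/(\gamma_i-\gamma_j)$ with $h_i\le C\sqrt{\gamma_i-2}$. Using \eqref{eq:lin} for $j>r$ and the bound $C/\epsilon$ for $j\le r$, we obtain, for every $i$,
\[
\frac1n\sum_j\varphi_{ij}=h_ig_i+O(\epsilon^2),\qquad\frac1n\sum_j\varphi_{ij}^2\le C,\qquad\text{and hence}\qquad\frac1{n^2}\sum_{i,j}\varphi_{ij}^2\le C\delta .
\]
So Lemma~\ref{lem:grad} applies. Transpositions of two occupied sites contribute $O(k^2/(n\epsilon))=O(k\epsilon^2)$ to $\cH(h,\gamma)$ in norm. The off-diagonal entries that move one given particle to an empty site form a direct sum of principal submatrices of $(\varphi_{ij}/n)$, which has norm $O(\sqrt\delta)$. Up to $O(k\epsilon)$ only the diagonal remains, and
\[
\Lambda_\varphi=\max_\iota\sum_{l\le k}h_{\iota(l)}(b_l-g_{\iota(l)})+O(k\epsilon).
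\]
This maximum equals $\sum_{l\le k}h_l(b_l-g_l)_+$. For the upper bound, apply the exchange argument of Lemma~\ref{lem:mf}(iii) to $f_{il}=h_i(b_l-g_i)_+$; here $f_{il}-f_{i,l+1}$ is non-increasing in $i$. For the lower bound, put particle $l$ at site $l$ if $b_l>g_l$, and put the others at sites beyond $r+k$, where $h$ vanishes. With \eqref{eq:bbp} and \eqref{eq:TM},
\begin{equation}\label{eq:TMfinal}
\EE\Tr\bT\bM=\sum_{l\le k}(\bar a_l-1/\bar a_l)(b_l-1/\bar a_l)_++O(k\epsilon).
\end{equation}

\emph{Step 4: the trace against the observation.} Lemma~\ref{lem:grad} and Lemma~\ref{lem:mf}(i),(iii) with $\eta=\epsilon^2$ give
\[
\Tr\bA\bM=\sum_{l\le k}\big(b_l\max(\gamma_l,v_l)-1\big)+O(k\epsilon).
\]
For $v\ge2$ we have $\Gamma(v)=H(v)(1+O(\epsilon))$. Indeed, replacing the spectrum by $\mu_{\rm SC}$ costs $O(\delta/(\eta v))$, and removing the cutoff costs $O(\sqrt\eta/v)$.

If $v_l\ge2$, it follows that $b_l\le1+O(\epsilon)$ and $b_lv_l=1+b_l^2+O(\epsilon)$. If $v_l<2$, then $b_l\ge1-O(\epsilon)$. In both cases $b_l\max(v_l,2)-1=b_l^2-(b_l-1)_+^2+O(\epsilon)$. By \eqref{eq:bbp},
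\begin{align*}
\sum_lb_l^2-\EE\Tr\bA\bM&=\sum_{l\le k}\min\big\{(b_l-\bar a_l)(b_l-1/\bar a_l),\,(b_l-1)_+^2\big\}+O(k\epsilon)\\
&=\sum_{l\le k}(b_l-\bar a_l)(b_l-1/\bar a_l)_++O(k\epsilon).
\end{align*}
Add \eqref{eq:TMfinal}. The second identity of Lemma~\ref{lem:stein} gives $\EE\|\bM\|_F^2=\sum_{l\le k}(b_l-1/\bar a_l)_+^2+O(k\epsilon)$, and the first identity completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:low}(b)}
Here $\MSE^{\rm LR}=2k$. Let $\rho,V,\xi,m$ refer to the limits $\kappa\delta_1+(1-\kappa)\delta_0$ and $\kappa\delta_2+(1-\kappa)\delta_0$ of $\mu$ and $\nu$. Lemma~\ref{lem:stein} gives $\MSE_n=5k-\EE\Tr\bA\bM-\EE\Tr\bT\bM$. As at the end of the proof of Theorem~\ref{thm:main},
\begin{equation}\label{eq:sharp}
\lim_{n\to\infty}\frac{\MSE_n}n=5\kappa-\int xm\dd\rho-\int\xi m\dd\rho .
\end{equation}
Choose $u$ with $\rho((u,\infty))=\kappa$, and use the coupling $z=2\cdot\mathbf 1_{x>u}$ in the last statement of Proposition~\ref{prop}(a). First take $\varphi=\mathrm{id}$, and then let non-decreasing functions $\varphi\ge0$ increase to $\mathbf 1_{x>u}$. Since $|V|\le1$, this gives
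\begin{equation}\label{eq:trial}
\int xm\dd\rho\ge2\kappa u-\kappa,\qquad
\int_{x>u}m\dd\rho\ge2\kappa-\iint_{y<u<x}\frac{\mathrm d\rho(x)\dd\rho(y)}{x-y}=2\kappa-\int_{x>u}V\dd\rho\ge\kappa .
\end{equation}

Where the density is positive, the facts recalled in Appendix~\ref{app:spec} give $\kappa/|\omega-1|^2+(1-\kappa)/|\omega|^2=1$ and $V=\operatorname{Re}\omega-\kappa/|\omega-1|^2$. Hence $\xi=\kappa/|\omega-1|^2\in(0,1)$ and $2\operatorname{Re}\omega=x+\xi$. Eliminating $\omega$, we find
\[
x=1-\xi+\frac{1-\kappa}{1-\xi}-\frac\kappa\xi,\qquad\frac{\mathrm d\rho}{\mathrm dx}=\frac1\pi\sqrt{\frac\kappa\xi-\Big(\frac{x+\xi}2-1\Big)^2}.
\]
Every $\xi\in(0,1)$ with positive radicand occurs, and $x$ is strictly increasing in $\xi$.

Put $\xi=\kappa^{1/3}t$ with $t\in[t_0,1]$, for a fixed $t_0>0$. As $\kappa\to0$, we have $x=2+\kappa^{2/3}(t^2-1/t)+O(\kappa)$, and these points carry mass
\[
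\frac\kappa\pi\int_{t_0}^1\sqrt{\frac1t-\frac{t^2}4}\,\Big(2t+\frac1{t^2}\Big)\dd t+o(\kappa).
\]
The integral diverges as $t_0\downarrow0$, so we can fix $t_0$ such that this mass exceeds $\kappa$ for all small $\kappa$. Then $u\ge2-C\kappa^{2/3}$, and $\xi\ge t_0\kappa^{1/3}$ holds $\rho$-almost everywhere on $(u,\infty)$. Since $m,\xi\ge0$, \eqref{eq:sharp} and \eqref{eq:trial} give
\[
\lim_{n\to\infty}\frac{\MSE_n}n\le2\kappa+C\kappa^{5/3}-t_0\kappa^{4/3}.
\]
The claim follows with $c_0=t_0/2$. \qed

\end{document}
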